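\documentclass[twoside,11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=0.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oW}{\overline W}
\newcommand{\oG}{\overline\Gamma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

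\title{Sharp Limits on the Length of Follow-Up in Online V-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Online V-learning estimates a treatment policy from the pooled data of $n$ patients and assigns it to the same patients in the next batch. For a fixed number of batches, \citet{GK2026} showed that the procedure is first-order equivalent to an oracle that assigns the optimal policy, and that a Wald interval for the learned value is valid. They left open what happens when the follow-up $T$ grows with $n$. We determine how fast $T$ can grow, without any mixing condition. If the value has a nonsingular Hessian at its optimum, oracle equivalence holds whenever $\log T=o(n^2)$, and we construct a single model in which it holds only then. Beyond this threshold the variance can exceed that of the oracle by any prescribed factor. The Wald interval nevertheless remains valid for every $T$, provided the estimating matrices and the variance estimate do not degenerate. If the optimum is unique but flat of order $r>2$, both conclusions hold when $T=o(n^{1/(r-2)})$. For every even $r\ge4$ and every follow-up of larger order, we construct models in which the coverage is arbitrarily low along a subsequence. The main tool is a Hoeffding inequality for arbitrary bounded functions of the dependent patient trajectories, with a bias term of the optimal order $\sqrt{\log T}/n$.
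\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile health study often records more treatment decisions per patient than it has patients. V-learning \citep{Luckett2020} was designed for such data. It estimates the value of each policy in a parametric class from an importance-weighted Bellman equation and selects the policy with the largest estimate. In the online version, the selected policy generates the next batch of data for the whole cohort.

\citet{GK2026} analyze the online version without assuming that the state process is stationary or mixing. With the number of batches fixed and $n\to\infty$, they prove that the estimator has the same Gaussian limit as under an oracle design that uses the optimal policy from the second batch on, and that the usual sandwich interval is valid. With $n$ fixed, they prove consistency. They name as open a joint theory that would show how cohort size trades off against length of follow-up.

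The difficulty is that longer follow-up has two effects. It brings the estimated policy closer to the optimum, but it also gives the remaining errors more time to accumulate in the states of the patients. We find the point at which the second effect prevails. It depends on the curvature of the value at the optimum.

With a nonsingular Hessian, a cohort of size $n\gg\sqrt{\log T}$ suffices for oracle equivalence (Theorem~\ref{thm:oracle}), and this condition cannot be weakened. In one fixed model, the asymptotic variance of the estimated value is a strictly increasing function of $\lim(\log T)/n^2$ (Theorem~\ref{thm:example}). The Wald interval has no such limit (Theorem~\ref{thm:wald}). With an optimum that is flat of order $r$, both conclusions have the polynomial threshold $T\asymp n^{1/(r-2)}$ (Theorems~\ref{thm:flat} and~\ref{thm:flat-example}). In particular, under the assumptions of \citet{GK2026}, which include no curvature condition, neither conclusion extends to $T=\lceil n^{\alpha}\rceil$ for any $\alpha>0$.

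Two steps require new arguments. First, the relative entropy between the online and oracle experiments is $O(\log T)$, and dividing this bound among the patients reaches only $\log T=o(n)$. To gain the second factor of $n$, we show that one patient's history says little about the current error in the policy, even after conditioning on a rare event for the cohort. This yields the concentration inequality of Theorem~\ref{thm:hoeffding}. Second, the counterexamples must have a compact state space, continuous transitions and exactly linear values. We obtain these from patients whose mean utility is zero under every treatment, and whose variance depends on their own history.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:online} gives the procedure and the assumptions. Sections~\ref{sec:curved} and~\ref{sec:flat} treat nondegenerate and flat optima. Section~\ref{sec:discussion} states the limitations. All proofs are in the appendix.

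\section{Related Work}\label{sec:related}

\paragraph{Policy Values over Long Horizons.} The theory of \citet{Luckett2020} is for offline, stationary, mixing trajectories. \citet{Shi2022} construct intervals that are valid when either the number of trajectories or their length diverges, using an ergodicity condition in the latter case. The closest work is \citet{GK2026}, whose Theorem~4.3, Corollary~4.4, Theorem~4.5 and Proposition~4.6 are the fixed-horizon statements that we extend. We use their observation that the Bellman scores are martingale differences under any behavior policy, together with their chaining and linearization arguments.

\paragraph{Inference after Pooled Adaptive Sampling.} \citet{ZJM2022} develop Z-estimation for algorithms that pool data across individuals, and \citet{ZCTM2025} relate its validity to replicability of the learned policies. Both hold the horizon fixed. In the failures of normality or consistency found by \citet{ZJM2020}, \citet{ZCTM2025} and \citet{GuoXu2025}, the assignment probabilities do not converge. In our examples they converge to the unique optimal policy, they stay away from zero and one, and the value model is correct. The last step of Theorem~\ref{thm:flat-example} is the classical device of sampling to a foregone conclusion \citep{Anscombe1954}. Here the investigator uses a fixed sample size, and the stopping comes from the patients' dynamics.

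\paragraph{Propagation of Chaos.} For mean-field diffusions, \citet{Lacker2023} discovered that the relative entropy between one particle and its limit is of order $n^{-2}$, although global estimates give only $n^{-1}$. Our threshold reflects the same phenomenon, and we follow him in working with the dynamics of one particle given its own history. His constants grow exponentially with the horizon. The time-uniform bounds of \citet{LackerLeFlem2023} concern time marginals and use a logarithmic Sobolev inequality. See \citet{ArneseLacker2026} for more general interactions and \citet{Bolley2010} for concentration on path space over a fixed horizon. We need entire trajectories with no ergodicity, so we replace Lacker's hierarchy by a dyadic martingale decomposition. The passage from entropy to concentration by conditioning is due to \citet{Marton1986}. The control of conditional means by mutual information is as in \citet{RussoZou2016}.

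\section{Online V-Learning}\label{sec:online}

\subsection{Data and estimator}

Patient $i\le n$ has state $S_t^i\in\cS\subset\R^p$, treatment $A_t^i\in\{a_1,\ldots,a_K\}$ and utility $U_t^i=u(S_{t+1}^i,A_t^i,S_t^i)$. The transition kernel under treatment $a$ is $P_a$. The candidate policies are $\pi_\beta(a_j;s)\propto\exp(s^\top\beta_j)$, with $\beta_K=0$ and $\beta$ in a compact set $\cB\subset\R^{p(K-1)}$. Let $V^\beta(s)$ be the expected discounted utility of $\pi_\beta$ from state $s$, with discount $\gamma\in(0,1)$. Given a reference distribution $R$ and features $\Phi:\cS\to\R^q$, put $M(\beta)=\int V^\beta dR$ and $\nu=\int\Phi\,dR$.

Batch $j$ ends at time $T_j$. Write $\mu_t$ for the policy in use at time $t$, which is a known policy $\pi^0$ during the first batch. With $w_t^i(\beta)=\pi_\beta(A_t^i;S_t^i)/\mu_t(A_t^i;S_t^i)$, define
\[
\hat W_t(\beta)=\frac1{nt}\sum_{l\le t}\sum_{i\le n}w_l^i(\beta)\Phi(S_l^i)\{\Phi(S_l^i)-\gamma\Phi(S_{l+1}^i)\}^\top,\qquad
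\hat b_t(\beta)=\frac1{nt}\sum_{l\le t}\sum_{i\le n}w_l^i(\beta)U_l^i\Phi(S_l^i).
\]
At time $t=T_j$, the estimate $\hat\theta_\beta$ minimizes $(\hat b_t-\hat W_t\theta)^\top\Omega(\hat b_t-\hat W_t\theta)+\lambda_{n,j}\|\theta\|^2$ over $\R^q$, where $\Omega$ is a fixed positive definite matrix. Then $\hat\beta$ is a measurable maximizer of $\hat V(\beta)=\nu^\top\hat\theta_\beta$, and $\pi_{\hat\beta}$ is used in batch $j+1$. Fixed default values are used if some $\hat W_t(\beta)$ is singular.

The study ends after batch $k=k_n$, and all limits are as $n\to\infty$. We write
\[
T=T_k,\qquad N=nT,\qquad L=1+\log T.
\]
Unless another time is specified, estimates are those of batch $k$. Let $e_t^i(\theta)=U_t^i+\gamma\Phi(S_{t+1}^i)^\top\theta-\Phi(S_t^i)^\top\theta$ and $\hat\psi_i=T^{-1/2}\sum_{t\le T}w_t^i(\hat\beta)e_t^i(\hat\theta_{\hat\beta})\Phi(S_t^i)$. The scaled error of the learned value and its sandwich variance estimate are
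\[
\cE_n=\sqrt N\{\hat V(\hat\beta)-M(\hat\beta)\},\qquad
\hat\sigma^2=\frac1n\sum_{i\le n}\{\nu^\top\hat W_T(\hat\beta)^{-1}\hat\psi_i\}^2.
\]
The Wald interval is $\hat V(\hat\beta)\pm z\hat\sigma/\sqrt N$, where $z>0$ is a normal quantile.

\subsection{Population target and assumptions}

\begin{assumption}[Design]\label{ass:design}
The batch lengths are deterministic and bounded. The initial states are i.i.d. Given the past, the pairs $(A_t^i,S_{t+1}^i)$, $i\le n$, are independent, with laws $\mu_t(a;S_t^i)P_a(S_t^i,ds')$.
\end{assumption}

\begin{assumption}[Regularity]
The set $\cS$ is compact, $\Phi$, $u$ and $\pi^0>0$ are continuous, and each $P_a$ maps continuous functions to continuous functions.
\end{assumption}

\begin{assumption}[Linear value functions]
For each $\beta\in\cB$ there is $\theta_\beta$ with $V^\beta=\Phi^\top\theta_\beta$.
\end{assumption}

\begin{assumption}[Unique optimum]
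The function $M$ has a unique maximizer $\beta^*$, which is interior to $\cB$.
\end{assumption}

The \emph{oracle design} uses $\pi^0$ in the first batch and $\pi_{\beta^*}$ afterwards, and computes the same estimators. Under it the trajectories $H^i=(S_1^i,A_1^i,\ldots,S_{T+1}^i)$ are independent with a common law $Q$. Their joint law under the online design is $\P$.

By the Bellman equation, the scores $\xi_t^i(\beta)=w_t^i(\beta)e_t^i(\theta_\beta)\Phi(S_t^i)$, ordered by $t$ and then by $i$, are martingale differences under any design. Let $g_t(\beta,\beta';s)$ be the mean of $\xi_t^i(\beta)\xi_t^i(\beta')^\top$ given $S_t^i=s$ under the oracle design. Define
\begin{gather*}
\Lambda_t(\beta)=\frac1{nt}\sum_{l\le t}\sum_{i\le n}\xi_l^i(\beta),\qquad
\oG(\beta,\beta')=\frac1N\sum_{t\le T}\sum_{i\le n}g_t(\beta,\beta';S_t^i),\\
\oW_t(\beta)=\frac1{nt}\sum_{l\le t}\sum_{i\le n}\sum_a\pi_\beta(a;S_l^i)\Phi(S_l^i)\{\Phi(S_l^i)-\gamma(P_a\Phi)(S_l^i)\}^\top,
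\end{gather*}
and $\kappa(W)=\inf_{\beta\in\cB}\sigma_{\min}\{W(\beta)\}$. Let $W_k$ and $\Gamma_k$ be the means of $\oW_T$ and $\oG$ under the oracle design.

\begin{assumption}[Identifiability]
There is $c_1>0$ such that $\kappa(W_k)\ge2c_1$ for every $k$.
\end{assumption}

\begin{assumption}[Penalty]\label{ass:penalty}
There is $C<\infty$ such that $0\le\lambda_{n,j}\le C/(nT_j)$ for all $n$ and $j$.
\end{assumption}

Assumptions~\ref{ass:design}--\ref{ass:penalty} are in force throughout. They imply Assumptions~1--7 of \citet{GK2026}. We have added that the optimum is interior, that the identifiability constant does not depend on $k$, and that the penalty is a ridge penalty of the size used in their simulations.

We say that the optimum has \emph{order} $r\ge2$ if, for some $c>0$ and some closed ball $\cB_0\subset\operatorname{int}\cB$ centered at $\beta^*$,
\begin{equation}\label{eq:order}
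\|\nabla M(\beta)\|\ge c\|\beta-\beta^*\|^{r-1},\qquad\beta\in\cB_0.
\end{equation}
Order $2$ is equivalent to nonsingularity of $\nabla^2M(\beta^*)$, and we then call the optimum \emph{nondegenerate}.

\begin{remark}\label{rem:analytic}
By Lemma~3.1 of \citet{GK2026}, $\theta_\beta=W_1(\beta)^{-1}\E\hat b_{T_1}(\beta)$, and this function is bounded and Lipschitz on $\cB$. The formula also shows that $\theta_\beta$ and $M$ are real analytic in the interior. The \L ojasiewicz inequalities \citep[Section~6]{BM1988} bound $\|\nabla M\|$ below by a power of $M(\beta^*)-M$ near $\beta^*$, and the latter by a power of $\|\beta-\beta^*\|$. Every model therefore has some finite order.
\end{remark}

Let $\mathbb Z_k$ be the centered Gaussian process on $\cB$ with covariance $W_k(\beta)^{-1}\Gamma_k(\beta,\beta')W_k(\beta')^{-\top}$, and let $\sigma_k^2=\Var\{\nu^\top\mathbb Z_k(\beta^*)\}$. Without mixing, these need not converge as $k\to\infty$. We therefore use the following definitions along a sequence $k_n$.
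\begin{itemize}
\item \emph{Oracle equivalence} holds if, under both designs, the bounded-Lipschitz distance on $C(\cB)^q$ between the laws of $\sqrt N(\hat\theta_\beta-\theta_\beta)$ and $\mathbb Z_k$ tends to zero.
\item The Wald interval is \emph{valid} if $\cE_n/\hat\sigma\rightsquigarrow N(0,1)$, and the same holds with $M(\beta^*)$ in place of $M(\hat\beta)$.
\item \emph{Identifiability persists} if, for some $c>0$, the event $\min_{j\le k}\kappa(\oW_{T_j})\ge c$ has probability tending to one. This is a large-cohort counterpart of Assumption~8 of \citet{GK2026}.
\end{itemize}

\begin{lemma}[First-order expansion]\label{lem:expansion}
Let $k_n$ be arbitrary, and suppose that identifiability persists. Put $\mathbb G=\sqrt N\Lambda_T$ and $v=\oW_T(\beta^*)^{-\top}\nu$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\sup_{\beta}\|\sqrt N(\hat\theta_\beta-\theta_\beta)-\oW_T(\beta)^{-1}\mathbb G(\beta)\|=o_\P(1)$;
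\item the predictable covariation of $\mathbb G(\beta)$ and $\mathbb G(\beta')$ is $\oG(\beta,\beta')+o_\P(1)$;
\item $\cE_n=v^\top\mathbb G(\beta^*)+o_\P(1)$ and $\sqrt N\{M(\beta^*)-M(\hat\beta)\}=o_\P(1)$;
\item $\hat\sigma^2=v^\top\oG(\beta^*,\beta^*)v+o_\P(1)$.
\end{enumerate}
The same statement holds for the oracle design.
\end{lemma}

Appendix~\ref{app:online} contains the proof. The lemma reduces both questions to the behavior of $\oW_T$ and $\oG$, which are averages over patients of bounded functions of their trajectories.

\section{Asymptotics for a nondegenerate optimum}\label{sec:curved}

\subsection{Concentration and oracle equivalence}

For a function $f$ of one trajectory, write $\bar f=n^{-1}\sum_if(H^i)$.

\begin{theorem}[Hoeffding inequality for the online cohort]\label{thm:hoeffding}
Suppose that the optimum is nondegenerate. There are $c,C>0$ such that, for all $n$ and $k$, all measurable $f$ with values in $[0,1]$, and all $x\ge0$,
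\[
\P\Bigl\{|\bar f-Qf|>\frac{C\sqrt L}{n}+x\Bigr\}\le Ce^{-cnx^2}.
\]
Moreover, the law of $H^1$ is within $C\sqrt L/n$ of $Q$ in total variation.
\end{theorem}

\begin{theorem}[Oracle equivalence]\label{thm:oracle}
Suppose that the optimum is nondegenerate and $\log T=o(n^2)$. Then identifiability persists and oracle equivalence holds. If $\liminf\sigma_k^2>0$, the Wald interval is valid.
\end{theorem}

The proofs are in Appendix~\ref{app:curved}. The following heuristic explains the scale. At time $t$ the policy is in error by about $(nt)^{-1/2}$. The part of this error that can be predicted from one patient's history is only about $1/(n\sqrt t)$, which is the size of that patient's own contribution. The squares of the predictable parts sum to $(\log T)/n^2$.

\subsection{Sharpness of the threshold}

The next result shows that a patient's state can accumulate this contribution. The model does not depend on $n$ or $T$. Let $\Psi$ be the standard normal distribution function.

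\begin{theorem}[Failure of oracle equivalence]\label{thm:example}
There are absolute constants $a_*,c_*>0$ with the following property. For every $\gamma\in(0,1)$, $b>0$ and $y\in\R$, there is a model satisfying Assumptions~\ref{ass:design}--\ref{ass:penalty}, with two treatments, $p=3$, $q=6$ and a nondegenerate optimum, in which identifiability persists for every $k_n$. If $T\to\infty$ and $(\log T)/n^2\to\tau\in[0,\infty]$, then in this model
\[
\cE_n\rightsquigarrow N\{0,\sigma^2(\tau)\},\qquad
\sigma^2(\tau)=\frac{a_*+b^2\Psi(c_*\sqrt\tau-y)}{6(1-\gamma)^2},
\]
under the online design, whereas $\cE_n\rightsquigarrow N\{0,\sigma^2(0)\}$ under the oracle design.
\end{theorem}

The proof is in Appendix~\ref{app:example}. Since $\sigma^2(\tau)$ is strictly increasing, a subsequence argument and Lemma~\ref{lem:expansion} show that oracle equivalence holds in this model if and only if $\log T=o(n^2)$. The ratio $\sigma^2(\infty)/\sigma^2(0)$ is arbitrarily large for large $y$ and $b$. The proof also gives an indicator $f$ with $\bar f-Qf\to\{\Psi(c_*\sqrt\tau-y)-\Psi(-y)\}/6$ in probability. This limit is of order $\sqrt\tau$ for small $\tau$, so the bias term in Theorem~\ref{thm:hoeffding} has the optimal order.

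\subsection{Inference beyond the threshold}

Past the threshold, the variance can depend on the adaptive history of the study. However, it is determined to first order by an initial segment that carries a negligible part of the score. This is enough for studentization.

\begin{theorem}[Inference for arbitrary follow-up]\label{thm:wald}
Suppose that the optimum is nondegenerate, and let $k_n$ be arbitrary. If identifiability persists and $\P(\hat\sigma^2\ge c)\to1$ for some $c>0$, then the Wald interval is valid.
\end{theorem}

The proof is in Appendix~\ref{app:wald}. In the model of Theorem~\ref{thm:example}, the interval therefore keeps its coverage for every $\tau$, but is longer than the oracle's when $\tau>0$.

\section{Asymptotics for a flat optimum}\label{sec:flat}

At a flat optimum the policy converges more slowly, and the admissible follow-up becomes polynomial in $n$.

\begin{theorem}[Oracle equivalence and inference]\label{thm:flat}
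Suppose that the optimum has order $r>2$ and $T^{r-2}=o(n)$. Then the conclusions of Theorem~\ref{thm:oracle} hold.
\end{theorem}

With longer follow-up, the treatments that one patient receives can reveal the current estimation error of the whole study. Inference can then fail as well.

\begin{theorem}[Failure of coverage]\label{thm:flat-example}
Let $r\ge4$ be even, let $\gamma,p_0\in(0,1)$ and $z>0$, and let the integers $T(n)$ satisfy $T(n)^{r-2}/n\to\infty$. There is a model satisfying Assumptions~\ref{ass:design}--\ref{ass:penalty}, with two treatments, $p=3$, batches of length one, an optimum of order $r$ and $\inf_k\sigma_k^2>0$, such that for $T=T(n)$ identifiability persists and
\[
\liminf_{n\to\infty}\P\bigl\{|\hat V(\hat\beta)-M(\hat\beta)|\le z\hat\sigma/\sqrt N\bigr\}<p_0.
\]
The same holds with $M(\beta^*)$ in place of $M(\hat\beta)$, and oracle equivalence fails.
\end{theorem}

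Both proofs are in Appendix~\ref{app:flat}. For a quartic optimum, the threshold is $T\asymp\sqrt n$. Taking $r>2+1/\alpha$ gives a counterexample for $T=\lceil n^\alpha\rceil$.

\section{Discussion}\label{sec:discussion}

For a fixed number of batches, uniqueness of the optimum is enough for both oracle equivalence and inference. With growing follow-up, curvature determines the required cohort size. Oracle equivalence needs $n\gg\sqrt{\log T}$ at a nondegenerate optimum, while the threshold is $T^{r-2}$ at an optimum of even order $r\ge4$.

The examples are worst cases. Their patients belong to permanent classes, and some retain information indefinitely, as the assumptions of \citet{GK2026} allow. They do not show that the same failures occur for rapidly mixing states. The positive results retain exact linearity of the values. Given the order $r$, their proofs use the logistic form only through positivity, Lipschitz continuity and three bounded derivatives in $\beta$. We have not treated optima on the boundary, penalties larger than $O(1/N)$, or the critical case $T^{r-2}\asymp n$ for $r>2$.

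\appendix

\section{Proofs for Section~\ref{sec:online}}\label{app:online}

Constants $c,C>0$ may depend on the model, but not on $n$, $k$ or $t$. Step $0$ consists of the initial states, and step $t\ge1$ consists of $(A_t^i,S_{t+1}^i)_{i\le n}$. Let $\cF_t$ be generated by steps $0,\ldots,t$. For a function of $\beta$, put
\[
\|X\|_*=\sup_\cB\|X\|+\sup_{\cB_0}(\|\nabla X\|+\|\nabla^2X\|).
\]
This norm is submultiplicative up to a constant. When $r=2$, we shrink $\cB_0$ so that $\nabla^2M$ is negative definite on it.

We use the martingale central limit theorem in the following form. If the increments of a martingale array are bounded by constants tending to zero, and its predictable covariation converges in probability to a constant matrix, then its terminal value is asymptotically centered normal with that covariance \citep[Chapter~3]{HallHeyde1980}.

Call a function \emph{regular} if it is bounded and Lipschitz on $\cB$, and its first two derivatives are bounded and Lipschitz on $\cB_0$, with constants depending only on the model.

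\begin{lemma}\label{lem:maximal}
If $X_1,\ldots,X_J$ are regular functions that form a martingale difference sequence, then $\E\exp(c\|\sum_lX_l\|_*^2/J)\le2$, also conditionally on the initial $\sigma$-field. The laws of all such sums $J^{-1/2}\sum_lX_l$ are uniformly tight in the space of continuous functions on $\cB$.
\end{lemma}

\begin{proof}
The derivatives are also martingale differences. By Azuma's inequality, each coordinate of the normalized sum, or of its first two derivatives, has sub-Gaussian norm at most $C$. Its increments have sub-Gaussian norm at most $C\|\beta-\beta'\|$. The covering numbers of $\cB$ and $\cB_0$ are polynomial, so both claims follow by chaining \citep[Theorem~2.2.4 and Corollary~2.2.5]{vdVW1996}.
\end{proof}

In every design considered here the assignment probabilities are bounded below. By Remark~\ref{rem:analytic}, the lemma then applies to $\Lambda_t$ and to $\hat W_t-\oW_t$. Hence
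\begin{equation}\label{eq:rho}
\rho_t=\|\Lambda_t\|_*+\|\hat W_t-\oW_t\|_*+(nt)^{-1/2}
\quad\text{satisfies}\quad\E\exp(cnt\rho_t^2)\le2.
\end{equation}

\begin{lemma}\label{lem:deterministic}
There is $\rho_0>0$ such that the following hold at any batch end $t$ with $\kappa(\oW_t)\ge c_1/2$ and $\rho_t\le\rho_0$.
\begin{enumerate}[label=(\alph*)]
\item $\|\hat\theta-\theta-\oW_t^{-1}\Lambda_t\|_*\le C\rho_t^2$.
\item $\hat\beta\in\operatorname{int}\cB_0$ and $\|\hat\beta-\beta^*\|\le C\rho_t^{1/(r-1)}$.
\item If $r=2$, then $\hat\beta$ is unique and $\hat\beta-\beta^*=-\{\nabla^2M(\beta^*)\}^{-1}\nabla(\nu^\top\oW_t^{-1}\Lambda_t)(\beta^*)+O(\rho_t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\rho_0$ we have $\kappa(\hat W_t)\ge c_1/4$, and the normal equations give
\[
\hat\theta-\theta=(\hat W_t^\top\Omega\hat W_t+\lambda I)^{-1}(\hat W_t^\top\Omega\Lambda_t-\lambda\theta).
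\]
All the inverses involved have bounded $\|\cdot\|_*$ norm, and $\lambda\le C\rho_t^2$. Replacing $\lambda$ by $0$, and then $\hat W_t$ by $\oW_t$, changes the right side by $O(\rho_t^2)$. This proves (a) and gives $\|\hat V-M\|_*\le C\rho_t$.

The supremum of $M$ outside $\operatorname{int}\cB_0$ is less than $M(\beta^*)$, so $\hat\beta\in\operatorname{int}\cB_0$ for small $\rho_0$. Then $\nabla\hat V(\hat\beta)=0$, so $\|\nabla M(\hat\beta)\|\le C\rho_t$, and \eqref{eq:order} gives (b). More precisely, (a) gives
\begin{equation}\label{eq:foc}
\nabla M(\hat\beta)=-\nabla(\nu^\top\oW_t^{-1}\Lambda_t)(\beta^*)+O(\rho_t^2+\rho_t\|\hat\beta-\beta^*\|).
\end{equation}
If $r=2$, then $\hat V$ is strictly concave on $\cB_0$ for small $\rho_0$, and Taylor expansion of the left side proves (c).
\end{proof}

\paragraph{A guarded design.} We use the following design only in the proofs. Let $\chi(x)=\min\{1,(2x/c_1-1)_+\}$. For $t$ after the first batch, let $t^-$ be the last batch end before $t$, so that $ct\le t^-<t$. At time $t$ the guarded design uses $\pi_{\beta^*+\Delta_t}$, where
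\[
\Delta_t=\chi\{\kappa(\oW_{t^-})\}\,1\{\rho_{t^-}\le\rho_0\}\,(\hat\beta-\beta^*)
\]
and $\hat\beta$ is computed at time $t^-$. In the first batch it uses $\pi^0$, and we put $\Delta_t=0$. The importance weights use the policies actually assigned. Write $\tP$ for the law of this design. By Lemma~\ref{lem:deterministic} and \eqref{eq:rho},
\begin{equation}\label{eq:delta}
\|\Delta_t\|\le C\min(1,\rho_{t^-})^{1/(r-1)},\qquad\tE\|\Delta_t\|^2\le C(nt)^{-1/(r-1)}.
\end{equation}
For one patient, the $\chi^2$ divergence of step $t$ from the oracle step, given $\cF_{t-1}$, is at most $C\|\Delta_t\|^2$. The same bound holds for the relative entropy.

Let $\cG$ be the event that $\kappa(\oW_{T_j})\ge c_1$ and $\rho_{T_j}\le\rho_0$ for all $j\le k$. The online and guarded designs agree until one of these conditions fails. They can therefore be coupled so that all data and estimates agree on $\cG$. Summing the tail bounds from \eqref{eq:rho} over $t$ gives
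\begin{equation}\label{eq:coupling}
\P(\cG^c)=\tP(\cG^c)\le\P^\dagger\Bigl\{\min_{j\le k}\kappa(\oW_{T_j})<c_1\Bigr\}+Ce^{-cn}\qquad\text{for either }\P^\dagger\in\{\P,\tP\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Decrease $c_1$ so that it is at most the constant in the persistence condition. By \eqref{eq:coupling}, we may work under $\tP$. The proof for the oracle design is the same, with $\Delta_t=0$.

Part (i) follows from Lemma~\ref{lem:deterministic}(a), since $\sqrt N\rho_T^2=o_\P(1)$. The conditional covariance of the scores at time $t$ differs from $g_t$ by $O(\|\Delta_t\|)$, so \eqref{eq:delta} gives (ii).

For (iii), let $X=\sqrt N(\hat V-M)$. Since $\|X\|_*=O_\P(1)$ and $\hat\beta\to\beta^*$ in probability,
\[
0\le\sqrt N\{M(\beta^*)-M(\hat\beta)\}\le X(\hat\beta)-X(\beta^*)=o_\P(1).
\]
As $\cE_n=X(\hat\beta)$, the claim follows from (i).

For (iv), let $\psi_i=T^{-1/2}\sum_t\xi_t^i$. Lemma~\ref{lem:maximal} gives $\E\|\psi_i\|_*^4\le C$. When $\hat\beta\in\cB_0$,
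\[
\|\hat\psi_i-\psi_i(\beta^*)\|\le\|\psi_i\|_*\|\hat\beta-\beta^*\|+C\sqrt T\sup_\beta\|\hat\theta_\beta-\theta_\beta\|.
\]
The last term is $O_\P(n^{-1/2})$, so the average over $i$ of the squares of these differences is $o_\P(1)$. Each entry of $\psi_i(\beta^*)\psi_i(\beta^*)^\top$ minus the predictable variation of $\psi_i(\beta^*)$ is the terminal value of a martingale. Given $\cF_{t-1}$, its increment depends only on the step of patient $i$. These variables are therefore uncorrelated across patients, and their average has variance $O(1/n)$. Part (iv) now follows from (ii) and \eqref{eq:rho}.
\end{proof}

The next lemma reduces the positive results to a law of large numbers.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}[label=(\alph*)]
\item There are $\delta_0>0$, not depending on $n$ or $k$, and at most $CL$ functions $f_l$ of one trajectory, with values in $[0,1]$, such that $\max_l|\bar f_l-Qf_l|\le\delta_0$ implies $\min_{j\le k}\kappa(\oW_{T_j})\ge c_1$.
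\item Suppose that $L=O(n^2)$, and that $\max_l|\bar f_l-Qf_l|\to0$ in $\tP$-probability for every array of $O(L)$ functions with values in $[0,1]$. Then the conclusions of Theorem~\ref{thm:oracle} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $\oW_t$ are uniformly Lipschitz in $\beta$, and $\sup_\beta\|\oW_t-\oW_{t'}\|\le C(t'-t)/t'$ for $t<t'$. Their oracle means satisfy the same bounds. Take an $\epsilon$-net of $\cB$, and the first batch end in each interval $[(1+\epsilon)^l,(1+\epsilon)^{l+1})$ that contains one. The corresponding entries of $\oW_t(\beta)$ are $O(L)$ averages of bounded functions. After rescaling, they prove (a) if $\epsilon$ is a small enough constant.

For (b), part (a) and \eqref{eq:coupling} show that $\P(\cG)\to1$. Thus identifiability persists, and the law of large numbers holds under $\P$. Both facts hold under the oracle design by Hoeffding's inequality and a union bound.

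The functions $W_k$ and $\Gamma_k$ are uniformly bounded and Lipschitz. Any subsequence therefore has a further subsequence on which they converge uniformly, say to $W$ and $\Gamma$. On it, $\oW_T\to W$ and $\oG\to\Gamma$ uniformly in probability under both designs. Lemma~\ref{lem:expansion}(ii), the martingale central limit theorem and Lemma~\ref{lem:maximal} show that $\mathbb G$ converges weakly to a Gaussian process $\mathbb G_\infty$ with covariance $\Gamma$. Hence $\sqrt N(\hat\theta-\theta)\rightsquigarrow W^{-1}\mathbb G_\infty$. The processes $\mathbb Z_k$ have the same limit, since their covariances converge and their increments have variance $O(\|\beta-\beta'\|^2)$. Validity of the interval follows from Lemma~\ref{lem:expansion}(iii) and (iv).
\end{proof}

\section{Proofs for Section~\ref{sec:curved}}\label{app:curved}

\subsection{The concentration inequality}

We use the chain rule, joint convexity and data processing for relative entropy. We also use superadditivity, $\KL(\mu\|\bigotimes_i\lambda_i)\ge\sum_i\KL(\mu_i\|\lambda_i)$, where the $\mu_i$ are the marginals of $\mu$. The Donsker--Varadhan inequality states that $\int g\,d\mu\le\KL(\mu\|\lambda)+\log\int e^gd\lambda$. With $g=\log(d\lambda/d\lambda')$ it gives
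\begin{equation}\label{eq:triangle}
\KL(\mu\|\lambda')\le2\KL(\mu\|\lambda)+\log\{1+\chi^2(\lambda\|\lambda')\}.
\end{equation}
If $\E_\lambda\exp(c\|Y\|^2)\le2$, then quadratic and linear choices of $g$ give
\begin{equation}\label{eq:transfer}
\E_\mu\|Y\|^2\le C\{1+\KL(\mu\|\lambda)\},\qquad\|\E_\mu Y\|^2\le C\KL(\mu\|\lambda).
\end{equation}
The first bound holds for any norm, and the second for Euclidean vectors with $\E_\lambda Y=0$. Finally, for any $Y$ and $H=(H^1,\ldots,H^n)$, mutual information satisfies
\begin{equation}\label{eq:information}
\sum_iI(Y;H^i)\le I(Y;H)+\KL\Bigl(\law(H)\,\Big\|\,\bigotimes_i\lambda_i\Bigr).
\end{equation}
Indeed, the right side equals $\E\KL\{\law(H\mid Y)\|\bigotimes_i\lambda_i\}$. By superadditivity this is at least $\sum_i\E\KL\{\law(H^i\mid Y)\|\lambda_i\}$, which is at least the left side.

\begin{lemma}[One trajectory after conditioning]\label{lem:entropy}
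Suppose that $r=2$. Let $\mathcal C$ be an event invariant under permutations of the patients, with $\tP(\mathcal C)=e^{-h}$ and $h\le n$. Under $\P'=\tP(\cdot\mid\mathcal C)$,
\[
\KL\{\law'(H^1)\,\|\,Q\}\le C\Bigl(\frac L{n^2}+\frac hn\Bigr).
\]
\end{lemma}

\begin{proof}
By the uniqueness in Lemma~\ref{lem:deterministic}(c), $\Delta_t$ is a symmetric function of the patients. Hence $\tP$ and $\P'$ are exchangeable. Let $h_t$ be the $\P'$-mean of the relative entropy of $\P'$ with respect to $\tP$ for step $t$, given the earlier steps. Define $h_t^\circ$ in the same way with $Q^{\otimes n}$ in place of $\tP$. The chain rule gives $\sum_{t\ge0}h_t=h$. Write $h_{a,t}=\sum_{a<l\le t}h_l$ and $h^\circ_{a,t}=\sum_{a<l\le t}h_l^\circ$. Sums involving $t^-$ run over times after the first batch.

\emph{Step 1: Linearization and dyadic blocks.} Let $X_t$ be the vector that lists $\Lambda_t(\beta^*)$ and $\nabla\Lambda_t(\beta^*)$. It is an average of $nt$ bounded $\tP$-martingale differences $x_l^i$. For a matrix function $W$, let $\cL(W)$ be the linear map
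\[
\{\Lambda(\beta^*),\nabla\Lambda(\beta^*)\}\longmapsto-\chi\{\kappa(W)\}\{\nabla^2M(\beta^*)\}^{-1}\nabla(\nu^\top W^{-1}\Lambda)(\beta^*),
\]
taken to be zero when $\kappa(W)\le c_1/2$. Since $\chi\circ\kappa$ is Lipschitz and vanishes there, $\cL$ is bounded and Lipschitz on $\|\cdot\|_*$-bounded sets. We have
\begin{equation}\label{eq:linear}
\Delta_t=\cL(\oW_{t^-})X_{t^-}+O(\rho_{t^-}^2).
\end{equation}
If $\rho_{t^-}\le\rho_0$, this is Lemma~\ref{lem:deterministic}(c). Otherwise $\Delta_t=0$ and $\|X_{t^-}\|\le C\rho_{t^-}^2/\rho_0$.

Since $d\P'/d\tP\le e^h$, \eqref{eq:rho} gives $\P'(nt\rho_t^2>x)\le2e^{h-cx}$. Thus $\E'\rho_t^4\le C(1+h)^2/(nt)^2$. Using $h\le n$,
\begin{equation}\label{eq:remainder}
\sum_t\E'\rho_{t^-}^4\le C(n^{-2}+h/n).
\end{equation}

Split $(0,t^-]$ into blocks $(a,a']$, where $a\in\{0,1,2,4,\ldots\}$, $a<t^-$ and $a'=\min\{t^-,\max(1,2a)\}$. Then
\[
\sqrt{nt^-}X_{t^-}=\sum_ap_{a,t}D_{a,t},\qquad
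p_{a,t}=\sqrt{\frac{a'-a}{t^-}},\qquad
D_{a,t}=\frac1{\sqrt{n(a'-a)}}\sum_{a<l\le a'}\sum_ix_l^i.
\]
Here $p_{a,t}\le C\sqrt{(a+1)/t}$ and $\sum_ap_{a,t}\le C$. For any nonnegative numbers $z_l$,
\begin{equation}\label{eq:sum}
\sum_{t\le T}\frac1t\sum_ap_{a,t}\sum_{a<l\le t}z_l\le C\sum_{1\le l\le T}z_l,
\end{equation}
because the coefficient of $z_l$ is at most $C\sqrt l\sum_{t\ge l}t^{-3/2}\le C$.

\emph{Step 2: Entropy of the whole cohort.} Under $\tP$, given $\cF_a$, the vector $D_{a,t}$ is centered and sub-Gaussian with a uniform constant. By \eqref{eq:transfer} and the chain rule,
\begin{equation}\label{eq:block-second}
\E'\|D_{a,t}\|^2\le C(1+h_{a,t}).
\end{equation}
Given the past, the guarded and oracle steps are both products over patients. So \eqref{eq:triangle} gives $h_t^\circ\le2h_t+Cn\E'\|\Delta_t\|^2$. By \eqref{eq:linear}, \eqref{eq:block-second} and the Cauchy--Schwarz inequality,
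\[
n\E'\|\Delta_t\|^2\le\frac Ct\sum_ap_{a,t}(1+h_{a,t})+Cn\E'\rho_{t^-}^4.
\]
Summing with \eqref{eq:remainder} and \eqref{eq:sum} yields
\begin{equation}\label{eq:global}
\sum_{1\le t\le T}h_t^\circ\le C(L+h).
\end{equation}

\emph{Step 3: What one history reveals about one block.} Let $\cH_t$ be generated by the steps $0,\ldots,t$ of patient $1$. Fix $t$ and $a$, and put $D=D_{a,t}$ and $\cK=\cF_a\vee\cH_{t-1}$. We claim that
\begin{equation}\label{eq:block}
\E'\bigl\|\E'\{\cL(\oW_{t^-})D\mid\cK\}\bigr\|^2\le C\Bigl(h_{a,t}+\frac{1+h_{a,t}^\circ}n\Bigr).
\end{equation}

Let $Y=D+G$, where $G$ is a standard Gaussian vector independent of the data under both laws. Put
\[
J=\KL\{\law'(Y\mid\cK)\,\|\,\widetilde{\law}(Y\mid\cF_a)\}.
\]
The second law is centered and sub-Gaussian, so \eqref{eq:transfer} gives
\begin{equation}\label{eq:J}
\|\E'(D\mid\cK)\|^2\le CJ,\qquad\E'(\|D\|^2\mid\cK)\le C(1+J).
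\end{equation}
Let $H_+^i$ consist of the steps $a+1,\ldots,t-1$ of patient $i$, and let $H_+=(H_+^i)_{i\le n}$. By the chain rule and data processing,
\[
\E'J=I'(Y;H_+^1\mid\cF_a)+\E'\KL\{\law'(Y\mid\cF_a)\,\|\,\widetilde{\law}(Y\mid\cF_a)\}\le I'(Y;H_+^1\mid\cF_a)+h_{a,t}.
\]
Given $\cF_a$ and $H_+$, the law of $Y$ is $N(D,I)$. Comparison with $N(0,I)$ gives $I'(Y;H_+\mid\cF_a)\le\E'\|D\|^2/2$. Now apply \eqref{eq:information} conditionally on $\cF_a$, taking the $\lambda_i$ to be the oracle continuations of the trajectories. After averaging over $\cF_a$, the $n$ terms on the left are equal by exchangeability. Therefore
\[
nI'(Y;H_+^1\mid\cF_a)\le\tfrac12\E'\|D\|^2+h_{a,t}^\circ.
\]
With \eqref{eq:block-second}, this bounds $\E'J$ by the right side of \eqref{eq:block}.

It remains to handle the random factor $\cL(\oW_{t^-})$. Let $W^\circ$ be the conditional mean of $\oW_{t^-}$ given $\cF_a$ under the oracle continuation. Under that law, $\oW_{t^-}-W^\circ$ is an average of $n$ independent, centered, regular functions. Lemma~\ref{lem:maximal} and \eqref{eq:transfer} give $\E'\|\oW_{t^-}-W^\circ\|_*^2\le C(1+h_{a,t}^\circ)/n$. Thus $\vartheta=\|\cL(\oW_{t^-})-\cL(W^\circ)\|$ satisfies
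\[
\vartheta\le C,\qquad\E'\vartheta^2\le C(1+h_{a,t}^\circ)/n.
\]
Since $W^\circ$ is $\cK$-measurable, the conditional Cauchy--Schwarz inequality and \eqref{eq:J} give
\[
\|\E'\{\cL(\oW_{t^-})D\mid\cK\}\|^2\le CJ+C\E'(\vartheta^2\mid\cK)(1+J)\le CJ+C\E'(\vartheta^2\mid\cK).
\]
Taking expectations proves \eqref{eq:block}.

By Jensen's inequality, \eqref{eq:block} also holds with $\cH_{t-1}$ in place of $\cK$. Combining it with \eqref{eq:linear}, \eqref{eq:remainder}, \eqref{eq:sum} and \eqref{eq:global}, we obtain
\begin{align}
\sum_t\E'\|\E'(\Delta_t\mid\cH_{t-1})\|^2
&\le\sum_t\frac C{nt}\sum_ap_{a,t}\Bigl(h_{a,t}+\frac{1+h_{a,t}^\circ}n\Bigr)+C\Bigl(\frac1{n^2}+\frac hn\Bigr)\nonumber\\
&\le C\Bigl(\frac L{n^2}+\frac hn\Bigr).\label{eq:predictable}
\end{align}

\emph{Step 4: Entropy of one history.} Let $K_t'$, $K_t$ and $K_t^\circ$ be the laws of step $t$ of patient $1$, given $\cF_{t-1}$, under $\P'$, $\tP$ and the oracle. A bar denotes the $\P'$-conditional mean given $\cH_{t-1}$. Then $\bar K_t'$ is the $\P'$-law of this step given $\cH_{t-1}$, and $K_t^\circ$ is $\cH_{t-1}$-measurable. Joint convexity, superadditivity and exchangeability give
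\[
\E'\KL(\bar K_t'\|\bar K_t)\le\E'\KL(K_t'\|K_t)\le h_t/n.
\]
The kernels $\bar K_t$ and $K_t^\circ$ differ only in their treatment probabilities. Since $S_t^1$ is $\cH_{t-1}$-measurable, Taylor expansion of $\pi_{\beta^*+\Delta_t}(\cdot;S_t^1)$ gives
\[
\chi^2(\bar K_t\|K_t^\circ)\le C\|\E'(\Delta_t\mid\cH_{t-1})\|^2+C\E'(\|\Delta_t\|^4\mid\cH_{t-1}).
\]
Step $0$ contributes at most $h_0/n$, again by superadditivity. Apply \eqref{eq:triangle} to each later step and sum by the chain rule. The bounds \eqref{eq:predictable}, \eqref{eq:delta} and \eqref{eq:remainder} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hoeffding} and~\ref{thm:oracle}]
We may assume $x\le1$. Let $\mathcal C=\{\bar f-Qf>C_1\sqrt L/n+x\}$ have $\tP$-probability $e^{-h}$. If $h\le n$, then exchangeability, Pinsker's inequality and Lemma~\ref{lem:entropy} give, for a suitable $C_1\ge1$,
\[
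C_1\sqrt L/n+x\le\E'f(H^1)-Qf\le C_1\sqrt L/n+C_1\sqrt{h/n}.
\]
Hence $h\ge nx^2/C_1^2$, and this also holds if $h>n$. Applying the same argument to $1-f$ yields
\begin{equation}\label{eq:guarded}
\tP\{|\bar f-Qf|>C_1\sqrt L/n+x\}\le2e^{-nx^2/C_1^2}.
\end{equation}
Suppose that $C_1\sqrt L/n\le\delta_0/2$. Then $L\le Cn^2$, and Lemma~\ref{lem:reduction}(a), \eqref{eq:guarded} and \eqref{eq:coupling} give $\tP(\cG^c)\le CLe^{-cn}\le Ce^{-cn/2}$. The coupling transfers \eqref{eq:guarded} to $\P$. It also transfers the total variation bound that follows from Lemma~\ref{lem:entropy} with $h=0$. If $C_1\sqrt L/n>\delta_0/2$, both claims of Theorem~\ref{thm:hoeffding} are trivial for large $C$.

If $L=o(n^2)$, then \eqref{eq:guarded} and a union bound verify the hypothesis of Lemma~\ref{lem:reduction}(b). This proves Theorem~\ref{thm:oracle}.
\end{proof}

\subsection{The example}\label{app:example}

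\paragraph{A family of models.} Both examples belong to the following family. The treatments are $0$ and $1$, the states are $s=(s_0,s_1,s_2)$, and $\pi_\beta(1;s)=\phi(s^\top\beta)$, where $\phi(x)=1/(1+e^{-x})$ and $\beta=(\beta_0,\beta_1,\beta_2)$. Batches have length one, $\pi^0=1/2$ and $\lambda_{n,j}=0$. The optimum will be $\beta^*=(1,0,0)$.

A \emph{static patient} stays forever at a point $s$ of a finite set $\mathcal D\subset\{s_0\ne0\}$ and has utility $u_sA_t$, where $u_s$ is a constant.

A \emph{memory patient} has utility $\varepsilon_to_t(A_t)$. The $\varepsilon_t$ are independent fair signs. The pair $o_t=\{o_t(0),o_t(1)\}$ lies in a finite set $\mathcal O\subset\R^2$ and is a prescribed function of the word $(A_l,\varepsilon_l)_{l<t}$. We call such a function a \emph{rule}.

Any rule can be realized within our assumptions by the automata-theoretic device of taking the remaining rule as the state. The set $\mathcal X$ of all rules is a countable product of finite sets. Hence there is a homeomorphism $\iota$ of $\mathcal X\times\{\pm1\}$ onto a compact subset of $[1,2]$. The memory states are $(0,1,\zeta\iota(x,e))$, with $x\in\mathcal X$ and $e,\zeta\in\{\pm1\}$. Under treatment $a$, draw independent fair signs $\varepsilon$ and $\zeta'$, and move to
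\[
(0,1,\zeta'\iota(x',\varepsilon)),\qquad\text{where }x'(\mathrm w)=x\{(a,\varepsilon)\mathrm w\}\text{ for every word }\mathrm w.
\]
The utility is $\varepsilon$ times coordinate $a$ of $x(\emptyset)$. The map $x\mapsto x'$ is continuous, so $P_a$ preserves continuity. The utility is a continuous function of the two states and the treatment, if we set it to zero for the impossible transitions from memory to static states. A memory patient starts with the prescribed rule, $e=1$ and a fair sign $\zeta$.

Each static state forms one class, and the memory states form one more. Let $q=|\mathcal D|+1$, and let $\Phi$ be the vector of class indicators. The initial law gives each class probability $1/q$, and $R$ equals the initial law. The value is $u_s\phi(s^\top\beta)/(1-\gamma)$ at a static state and zero on the memory class. It is therefore linear in $\Phi$, and
\[
M(\beta)=\frac{F(\beta)}{q(1-\gamma)},\qquad F(\beta)=\sum_{s\in\mathcal D}u_s\phi(s^\top\beta).
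\]
Moreover, $W_k=(1-\gamma)I/q$, and $\oW_t$ is $1-\gamma$ times the diagonal matrix of class frequencies. Identifiability thus persists for every $k_n$.

By \eqref{eq:coupling}, we may work under $\tP$. We condition on the classes and may assume that their frequencies tend to $1/q$. The moment bounds above and Lemma~\ref{lem:expansion} hold conditionally. Let $\alpha_i$ be the reciprocal of the frequency of the class of patient $i$, so that $\alpha_i\to q$. With $\eta_l^i(\beta)=w_l^i(\beta)e_l^i(\theta_\beta)$ and $\partial_1=\partial/\partial\beta_1$, define the martingales
\[
Z_t=\sum_{l\le t}\sum_i\alpha_i\eta_l^i(\beta^*),\qquad
\dot Z_t=\sum_{l\le t}\sum_i\alpha_i\partial_1\eta_l^i(\beta^*).
\]
Lemma~\ref{lem:expansion} and \eqref{eq:foc} become
\begin{gather}
\cE_n=\frac{Z_T}{q(1-\gamma)\sqrt N}+o_\P(1),\qquad
\hat\sigma^2=\frac{\langle Z\rangle_T}{q^2(1-\gamma)^2N}+o_\P(1),\label{eq:ex-value}\\
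\partial_1F(\beta^*+\Delta_{t+1})=-\frac{\dot Z_t}{nt}+O(\rho_t^2+\rho_t\|\Delta_{t+1}\|).\label{eq:ex-foc}
\end{gather}
Equation \eqref{eq:ex-foc} also holds when $\rho_t>\rho_0$, for the same reason as \eqref{eq:linear}. For a memory patient,
\begin{equation}\label{eq:ex-scores}
\eta_t(\beta^*)=\frac{\varepsilon_to_t(A_t)}{2\mu_t(A_t;S_t)},\qquad
\partial_1\eta_t(\beta^*)=\frac{(2A_t-1)\varepsilon_to_t(A_t)}{4\mu_t(A_t;S_t)}.
\end{equation}

Let $\cF_{t-1}^-$ contain the same information as $\cF_{t-1}$, except for the signs $\zeta$ in the states $S_t^i$. These signs enter neither the features nor the past utilities, so $\Delta_t$ is $\cF_{t-1}^-$-measurable. Given $\cF_{t-1}^-$, the treatments of different patients are independent. Averaging over $\zeta$ gives, for a memory patient,
\begin{equation}\label{eq:ex-action}
\E(2A_t-1\mid\cF_{t-1}^-)=\frac12\sum_\pm\tanh\frac{\Delta_{t,1}\pm|S_{t,2}|\Delta_{t,2}}2=\frac{\Delta_{t,1}}2+O(\|\Delta_t\|^3).
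\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: The objective.} Let $\cB=[1/2,2]\times[-1,1]^2$. The static states are $(2,\pm1,0)$ and $(2,0,\pm1)$, each with $u_s=1$, and $(1,0,0)$, with $u_s=-u_*$ and $u_*=8\phi'(2)/\phi'(1)$. Thus $q=6$. The identity
\[
\phi(x+x')+\phi(x-x')=1+\frac{\sinh x}{\cosh x+\cosh x'}
\]
shows that, for each $\beta_0$, the function $F$ is uniquely maximized at $\beta_1=\beta_2=0$. On that line its derivative is $\phi'(\beta_0)\{8\phi'(2\beta_0)/\phi'(\beta_0)-u_*\}$. The ratio $\phi'(2x)/\phi'(x)=(1+\cosh x)/(2\cosh^2x)$ has negative derivative for $x>0$. Hence $\beta^*=(1,0,0)$ is the unique maximizer. The Hessian there is diagonal and negative definite, with $\partial_1^2F(\beta^*)=-d$ and $d=-2\phi''(2)>0$. By \eqref{eq:ex-foc},
\begin{equation}\label{eq:ex-linear}
\Delta_{t+1,1}=\frac{\dot Z_t}{dnt}+O(\rho_t^2).
\end{equation}

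\emph{Step 2: The rule.} For a memory patient, put $Y_0=0$ and
\[
m_t=\sum_{l\le t}\varepsilon_l,\qquad\ell_t=\sum_{l\le t}\frac1l,\qquad
Y_t=\frac1{\sqrt{\ell_t}}\sum_{l\le t}\frac{(2A_l-1)m_{l-1}}l.
\]
The rule is $o_t(a)=2a-1+b\,1\{Y_{t-1}>y\}$. Put $c_*=3/(2d)$. We claim that, if $t\le T$, $t\to\infty$ and $(\log t)/n^2\to\tau$, then the variables $Y_t$ of two distinct memory patients converge jointly to independent $N(c_*\sqrt\tau,1)$ variables. For $\tau=\infty$, this means that both tend to $+\infty$ in probability.

Decompose $Y_t$ into a martingale and a drift with respect to $(\cF_l^-)$. The martingale increments are at most $2/\sqrt{\ell_t}$. Their predictable variation is $\ell_t^{-1}\sum_{l\le t}m_{l-1}^2l^{-2}\{1-O(\|\Delta_l\|^2)\}$. The correction is negligible, since $\E m_{l-1}^2\|\Delta_l\|^2\le C/n$. The sum $\sum_{l\le t}m_{l-1}^2/l^2$ has mean $\ell_t+O(1)$. Its variance is at most $4\ell_t$, because the $l$th increment of the martingale $m_l^2-l$ has variance at most $4l$ and enters with a coefficient at most $1/l$. The predictable variation therefore tends to one. The predictable covariation for two patients is zero, so their martingale parts converge to independent standard normal variables.

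By \eqref{eq:ex-action}, \eqref{eq:ex-linear} and the bound $\sum_l\E|m_l|\rho_l^2/l\le C/n$, the drift equals
\[
\frac1{2dn\sqrt{\ell_t}}\sum_{1\le l<t}\frac{m_l\dot Z_l}{l(l+1)}+O_\P(1/n).
\]
Let $\alpha$ be the weight of the memory class. By \eqref{eq:ex-scores} and conditional independence,
\[
\E\{\varepsilon_l(\dot Z_l-\dot Z_{l-1})\mid\cF_{l-1}\}=\alpha\{o_l(1)-o_l(0)\}/4=\alpha/2.
\]
Hence $m_l\dot Z_l-\alpha l/2$ is a martingale, and its $l$th increment has variance at most $Cnl$. This increment enters the sum above with a coefficient at most $1/l$. The sum is therefore $\alpha(\ell_t-1)/2+O_\P(\sqrt{n\ell_t})$, and the drift is
\[
\frac{\alpha(\ell_t-1)}{4dn\sqrt{\ell_t}}+O_\P(n^{-1/2}).
\]
Since $\alpha\to6$, this tends to $c_*\sqrt\tau$, which proves the claim.

\emph{Step 3: The variance.} By the claim and exchangeability, the proportion of memory patients with $Y_t>y$ converges in mean square to $\Psi(c_*\sqrt\tau-y)$. This holds for every sequence $t\in[T/\log T,T]$. It thus holds uniformly on that range, and for the average over $t\le T$.

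Up to $O(\|\Delta_t\|)$, the conditional variance of $\eta_t(\beta^*)$ for $t\ge2$ is $u_s^2\phi'(s_0)$ for a static patient and $1+b^21\{Y_{t-1}>y\}$ for a memory patient. With $a_*=1+4\phi'(2)+u_*^2\phi'(1)$, it follows that
\[
\langle Z\rangle_T/N\longrightarrow6\{a_*+b^2\Psi(c_*\sqrt\tau-y)\}\quad\text{in probability}.
\]
The martingale central limit theorem and \eqref{eq:ex-value} give the online limit. Under the oracle design the drift in Step~2 is zero, and the same argument gives $\sigma^2(0)$. The indicator mentioned after the theorem is that of being a memory patient with $Y_T>y$.
\end{proof}

\subsection{The Wald interval}\label{app:wald}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
As in the proof of Lemma~\ref{lem:expansion}, we work under $\tP$. All functions of $\beta$ are evaluated at $\beta^*$. Let $a=\lfloor T/n\rfloor$. By \eqref{eq:delta}, the mean relative entropy of the guarded continuation after $\cF_a$, with respect to the oracle continuation, is at most
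\[
C\sum_{a<t\le T}1/t\le C(1+\log n).
\]
Let $W^\circ$ and $\Gamma^\circ$ be the conditional means of $\oW_T$ and $\oG$ given $\cF_a$ under the oracle continuation. Under that law the patients are independent. Hoeffding's inequality and \eqref{eq:transfer} therefore give
\[
\tE\|\oW_T-W^\circ\|^2+\tE\|\oG-\Gamma^\circ\|^2\le C(1+\log n)/n.
\]
Put $v^\circ=(W^\circ)^{-\top}\nu$ and $\sigma_\circ^2=(v^\circ)^\top\Gamma^\circ v^\circ$. By Lemma~\ref{lem:expansion}(iv), $\hat\sigma^2-\sigma_\circ^2\to0$ in probability. Hence $\sigma_{\min}(W^\circ)\ge c_1/2$ and $\sigma_\circ^2\ge c/2$ on an $\cF_a$-measurable event whose probability tends to one. Let $\bar v=v^\circ/\sigma_\circ$ on this event and $\bar v=0$ otherwise.

The first $a$ times contribute $O_\P(n^{-1/2})$ to $\mathbb G$. By Lemma~\ref{lem:expansion}(iii),
\[
\cE_n/\hat\sigma=N^{-1/2}\sum_{a<t\le T}\sum_i\bar v^\top\xi_t^i+o_\P(1).
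\]
The vector $\bar v$ is bounded and $\cF_a$-measurable, so the sum is a martingale with increments $O(N^{-1/2})$. Its predictable variation is $\bar v^\top\oG\bar v+o_\P(1)$, which tends to one. The martingale central limit theorem applies, and Lemma~\ref{lem:expansion}(iii) gives the other centering.
\end{proof}

\section{Proofs for Section~\ref{sec:flat}}\label{app:flat}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By \eqref{eq:delta} and the chain rule,
\[
\KL(\tP\|Q^{\otimes n})\le Cn\sum_{t\le T}(nt)^{-1/(r-1)}\le Cn(T^{r-2}/n)^{1/(r-1)}=o(n).
\]
For $O(L)$ functions with values in $[0,1]$ and a fixed $\delta>0$, let $\mathcal C=\{\max_l|\bar f_l-Qf_l|>\delta\}$. Hoeffding's inequality gives $Q^{\otimes n}(\mathcal C)\le CLe^{-2n\delta^2}$, and here $L=O(\log n)$. The Donsker--Varadhan inequality, applied to a multiple of the indicator of $\mathcal C$, gives
\[
\tP(\mathcal C)\le\frac{\KL(\tP\|Q^{\otimes n})+\log2}{\log\{1/Q^{\otimes n}(\mathcal C)\}}\longrightarrow0.
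\]
Lemma~\ref{lem:reduction}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat-example}]
We use the family and notation of Appendix~\ref{app:example}. We first let the rule depend on $n$, and remove this dependence in Step~5.

\emph{Step 1: The objective.} The Taylor polynomials of degree $r$ at $\beta^*=(1,0,0)$ of the functions $\phi(s^\top\beta)$, $s_0\ne0$, span all polynomials of degree at most $r$. Otherwise some nonzero linear functional annihilates them. There are then homogeneous polynomials $p_j$, not all zero, with $\sum_{j\le r}p_j(s)\phi^{(j)}(s_0)=0$ whenever $s_0\ne0$. Fix $(s_1,s_2)$ and continue this identity meromorphically in $s_0$. At every odd multiple of $\mathrm i\pi$, the function $\phi^{(j)}$ has a pole of exact order $j+1$. The last nonzero polynomial $p_j(\cdot,s_1,s_2)$ would therefore vanish at all these points. This is impossible, so every $p_j$ is zero, a contradiction.

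We can thus choose $\mathcal D$ and $u_s$ such that
\[
F(\beta)=-(\beta_0-1)^2-\beta_1^r-\beta_2^2+O(\|\beta-\beta^*\|^{r+1}).
\]
The gradient of the remainder is $O(\|\beta-\beta^*\|^r)$. If $\cB$ is a small enough ball around $\beta^*$, the optimum is unique and has order $r$. Some $u_s$ is nonzero, so the static patients ensure that $\inf_k\sigma_k^2>0$. By \eqref{eq:ex-foc} and \eqref{eq:delta},
\begin{equation}\label{eq:flat-foc}
r\Delta_{t+1,1}^{r-1}=\frac{\dot Z_t}{nt}+O(\rho_t^2+\rho_t^{r/(r-1)}).
\end{equation}

\emph{Step 2: Each patient can recover the pooled score.} Put $\delta_N=N^{-1/\{2(r-1)\}}$. Then $T\delta_N^2=(T^{r-2}/n)^{1/(r-1)}\to\infty$. Hence $\omega=\lceil\sqrt T/\delta_N\rceil$ satisfies $\omega=o(T)$ and $\omega\delta_N^2\to\infty$. Fix $b>0$ and $0<x_1<\cdots<x_J<x_{J+1}=1$, to be chosen later, and put $t_j=\lfloor x_jT\rfloor$. For a memory patient and $j\le J$, define
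\[
Y_j=rx_j\Bigl\{\frac2{\omega\delta_N}\sum_{t_j<t\le t_j+\omega}(2A_t-1)\Bigr\}^{r-1}.
\]
For any sequence of rules with values in $\mathcal O=\{(0,b),(0,0)\}$, we claim that
\begin{equation}\label{eq:decode}
Y_j=\dot Z_{t_j}/\sqrt N+o_\P(1).
\end{equation}
Within the window, $\E(\dot Z_{t-1}-\dot Z_{t_j})^2\le Cn\omega=o(N)$. By \eqref{eq:flat-foc} and \eqref{eq:rho}, it follows that $r(\Delta_{t,1}/\delta_N)^{r-1}-\dot Z_{t_j}/(x_j\sqrt N)\to0$ in mean, uniformly over the window. Since $r-1$ is odd, the $(r-1)$th root is H\"older continuous on $\R$. So the average of $\Delta_{t,1}/\delta_N$ over the window is $\{\dot Z_{t_j}/(rx_j\sqrt N)\}^{1/(r-1)}+o_\P(1)$. By \eqref{eq:ex-action}, the expression in braces in $Y_j$ differs from this average by $O_\P\{\delta_N^2+(\omega\delta_N^2)^{-1/2}\}$. This proves \eqref{eq:decode}.

Put $z_j=(z+1)\sqrt{qx_j/2}$. The rule starts with $o_t=(0,b)$. At the first $j\le J$ for which $|Y_j|>bz_j/2$, the patient \emph{stops}, meaning that $o_t=(0,0)$ for all $t>t_j+\omega$.

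\emph{Step 3: The limit law.} Let $Z^{\rm s}$ and $\dot Z^{\rm s}$ be the contributions of the static patients to $Z$ and $\dot Z$. Define, whether or not the patients have stopped,
\[
Z_t^{\rm m}=\sum_{l\le t}\ \sum_{i\text{ memory}}\frac{\alpha_i\varepsilon_l^iA_l^i}{2\mu_l(1;S_l^i)}.
\]
By \eqref{eq:delta} and the martingale central limit theorem, $N^{-1/2}(Z^{\rm m},Z^{\rm s},\dot Z^{\rm s})$ at times $t_1,\ldots,t_{J+1}$ converges to a centered Brownian motion $(\mathsf B,\mathsf D,\dot{\mathsf D})$ at times $x_1,\ldots,x_{J+1}$. The process $\mathsf B$ is independent of $(\mathsf D,\dot{\mathsf D})$, and $\Var\mathsf B(x)=qx/2$. The joint law does not depend on $b$ or on the $x_j$.

Let $j_n$ be the first $j\le J$ with $|Z_{t_j}^{\rm m}+2\dot Z_{t_j}^{\rm s}/b|>z_j\sqrt N$. Let $j_b$ be the first $j\le J$ with $|\mathsf B(x_j)+2\dot{\mathsf D}(x_j)/b|>z_j$. Each equals $J+1$ if there is no such index. Then $t_{j_n}$ is a stopping time.

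Call a pair $(i,t)$ \emph{discordant} if memory patient $i$ has stopped although $t\le t_{j_n}$, or has not stopped although $t>t_{j_n}$. By \eqref{eq:ex-scores}, the processes
\[
Z_t-bZ^{\rm m}_{t\wedge t_{j_n}}-Z_t^{\rm s}\qquad\text{and}\qquad\dot Z_t-\tfrac b2Z^{\rm m}_{t\wedge t_{j_n}}-\dot Z_t^{\rm s}
\]
are martingales. Their predictable variations are at most $C$ times the number of discordant pairs up to time $t$.

We show by induction on $j$ that, on $\{j_n\ge j\}$, the events $\{|Y_j|>bz_j/2\}$ and $\{j_n=j\}$ disagree for a proportion $o_\P(1)$ of the memory patients. Suppose that this holds for the earlier indices. Since $\omega=o(T)$, there are $o_\P(N)$ discordant pairs up to time $t_j$. By \eqref{eq:decode}, on $\{j_n\ge j\}$,
\[
Y_j=N^{-1/2}(\tfrac b2Z_{t_j}^{\rm m}+\dot Z_{t_j}^{\rm s})+o_\P(1).
\]
The leading term has a continuous limit law. The probability of disagreement for a given patient therefore tends to zero, and exchangeability completes the induction.

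There are thus $o_\P(N)$ discordant pairs in all. Consequently,
\begin{equation}\label{eq:flat-limit}
\Bigl(\frac{Z_T}{\sqrt N},\frac{\langle Z\rangle_T}N\Bigr)\rightsquigarrow\Bigl(b\mathsf B(x_{j_b})+\mathsf D(1),\ \frac{b^2qx_{j_b}}2+\Var\mathsf D(1)\Bigr).
\end{equation}

\emph{Step 4: Coverage and the oracle.} Let $j_\infty$ be the first $j\le J$ with $|\mathsf B(x_j)|>z_j$, or $J+1$ if there is none. By the law of the iterated logarithm at zero, $|\mathsf B(x)|/\sqrt x$ is almost surely unbounded over the rationals in $(0,1)$. We can therefore choose $x_1,\ldots,x_J$ such that $j_\infty\le J$ with probability greater than $1-p_0/2$.

As $b\to\infty$, we have $j_b\to j_\infty$ almost surely. The first coordinate of the limit in \eqref{eq:flat-limit}, divided by the square root of the second, then converges to $\mathsf B(x_{j_\infty})/\sqrt{qx_{j_\infty}/2}$. On $\{j_\infty\le J\}$, this exceeds $z+1$ in absolute value. For a large fixed $b$, \eqref{eq:ex-value} and the portmanteau theorem give $\limsup_n\P(|\cE_n|\le z\hat\sigma)<p_0$. Lemma~\ref{lem:expansion}(iii) gives the same conclusion for the other centering.

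By optional stopping, the limit of $Z_T/\sqrt N$ has variance $b^2q\,\E x_{j_b}/2+\Var\mathsf D(1)$, and $\E x_{j_b}<1$. Under the oracle design, $Y_j\to0$ in probability, so a vanishing proportion of patients stop. The oracle limit therefore has variance $b^2q/2+\Var\mathsf D(1)$. The two limits differ, so oracle equivalence fails by Lemma~\ref{lem:expansion}(i).

\emph{Step 5: A single model.} Only the rule depends on $n$. Choose $n_1<n_2<\cdots$ with $T(n_{l-1})/T(n_l)\to0$. Define one rule that, at times in $(T(n_{l-1}),T(n_l)]$, returns the output of the rule constructed for $n_l$. In the study with $n=n_l$, the earlier times add at most $n_lT(n_{l-1})=o(N)$ discordant pairs. Steps~2--4 therefore hold along this subsequence.
\end{proof}

\end{document}
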